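# A short proof of the iteration bound for a large-update interior-point algorithm for symmetric cone optimization based on hyperbolic kernel functions

Claude

*Autonomous unpublished manuscript*

**MSC 2010 Classifications:** Primary 90C25, 90C51; Secondary 17C20.

**Keywords and phrases:** Symmetric cone optimization, Interior-point methods, Kernel functions, Euclidean Jordan algebra.

**Abstract.** Guerdouh and Chikouche proved an $\mathcal O\big(p\,r^{\frac{p+1}{2p}}\log\frac r\epsilon\big)$ iteration bound for a feasible large-update primal-dual algorithm on a symmetric cone of rank $r$. The algorithm starts on the central path and uses a hyperbolic kernel function with parameter $p\ge1$. We give a short proof of their theorem, with the same search direction and default step size and with a smaller constant. The main observation is that, up to an automorphism of the Jordan algebra, an inner iteration is a gradient step on the barrier function with relative error at most $1/3$. This removes the need for majorization, for the exponential convexity inequality on the cone, and for derivatives of spectral functions. Only basic facts about Euclidean Jordan algebras are quoted.

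## 1 Introduction

Symmetric cone optimization (SCO) is the common framework of linear, second-order cone and semidefinite optimization. Primal-dual interior-point methods (IPMs) for these problems go back to Nesterov and Todd [7], and their Jordan-algebraic treatment to Faybusovich [5] and Schmieta and Alizadeh [9]. Peng, Roos and Terlaky [8] and Bai, El Ghami and Roos [1, 2] improved the bounds for large-update methods by replacing the logarithmic barrier with barriers built from other kernel functions (KFs). Vieira [13, 14] extended this theory to SCO.

Guerdouh and Chikouche [6] studied the KF

$$\psi(t)=\frac{t^2-1}{2}-\int_1^t h(\zeta)\,d\zeta,\qquad h(t)=\left(\frac{\cosh(2/t)}{\cosh 2}\right)^{p},\qquad t>0,\ p\ge1. \tag{1.1}$$

For a threshold $\tau\ge1$ and an update parameter $0<\theta<1$, put

$$\gamma=\frac{p+1}{2p},\qquad \Psi_0=\frac{\theta r+2\tau+2\sqrt{2\tau r}}{2(1-\theta)},\qquad C_p=\frac{72\sqrt2\,(1+p\cosh2)\,p}{p+1}.$$

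Their main result [6, Theorem 4.9] bounds the total number of inner iterations, from a feasible start $x=s=e$ with barrier parameter $1$, by

$$C_p\,\Psi_0^{\gamma}\,\frac{\log(r/\epsilon)}{\theta}. \tag{1.2}$$

The last factor counts barrier updates and must be rounded up when $\epsilon$ is close to $r$ (Remark 4.7). We prove the rounded bound for every $0<\epsilon<r$, with $C_p$ replaced by the smaller constant $128p^2/(p+1)$. For $\epsilon\le r/2$ this also gives (1.2) without rounding.

The proof in [6] imports five results from Vieira's thesis [13], which is the closest earlier analysis. Most of the difficulty lies in two of them.

- The first is the exponential convexity inequality on the cone. It bounds the new barrier value by an average of a primal and a dual barrier value. It rests on a log-majorization theorem for the quadratic representation (see also [12, Theorem 3.4]).
- The second is the decrease at the default step size. It is obtained by differentiating that average twice, estimating second derivatives of spectral functions, and integrating the resulting differential inequality.

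We bypass both arguments. In the $v$-space approach of Sturm and Zhang [10, 11], the scaled iterate moves, to first order, by the average of the scaled primal and dual steps. We use an exact version of this statement, identity (4.3) below, whose error term is controlled by one operator norm. The textbook estimate for an inexact gradient step then gives the required decrease. To our knowledge, this argument is new in the analysis of kernel-based IPMs. The supporting tools, including Klein's inequality and the polar decomposition, are classical, and we prove them in the form needed.

Section 2 fixes the algebraic background and the algorithm. Section 3 contains the scalar estimates, and Section 4 proves the iteration bound. Section 5 closes with some remarks.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebra

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and associated norm $\|\cdot\|$. Let $\mathcal K$ be its cone of squares and $\mathring{\mathcal K}$ the interior of $\mathcal K$. The quadratic representation is $P(z)a=2z\circ(z\circ a)-z^2\circ a$, so that $P(e)=I$ and $P(z)e=z^2$. We use the following standard facts; see [4, Chapters II–IV].

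- **(J1)** Every $z\in\mathcal J$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_i(z)c_i$. Here $\{c_i\}$ is a Jordan frame, that is, an orthonormal family of primitive idempotents with sum $e$. The cone $\mathcal K$ is self-dual, and $z\in\mathring{\mathcal K}$ if and only if all $\lambda_i(z)$ are positive. We write $\varphi(z)=\sum_i\varphi(\lambda_i(z))c_i$ for a scalar function $\varphi$.
- **(J2)** For $z\in\mathring{\mathcal K}$, the operator $P(z)$ is self-adjoint and maps $\mathring{\mathcal K}$ onto itself. Each of its eigenvalues has the form $\lambda_i(z)\lambda_j(z)$. Moreover, $P(z)c_i=\lambda_i(z)^2c_i$, and $P(z)^t=P(z^t)$ for real $t$.
- **(J3)** The fundamental formula $P(P(z)a)=P(z)P(a)P(z)$ holds for all $z,a\in\mathcal J$.

If $f$ is a primitive idempotent, the numbers $\langle c_i,f\rangle$ are nonnegative and sum to $\langle e,f\rangle=\|f\|^2=1$. Hence

$$\lambda_{\min}(z)=\min_f\,\langle z,f\rangle,\qquad\text{and so}\qquad \lambda_{\min}(z+d)\ge\lambda_{\min}(z)-\|d\|, \tag{2.1}$$

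where $f$ ranges over the primitive idempotents.

### 2.2 Primal-dual IPM for SCO

Let $A:\mathcal J\to\mathbb R^m$ be linear and surjective, and let $b\in\mathbb R^m$ and $c\in\mathcal J$. The primal and dual problems are

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$

A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s\in\mathring{\mathcal K}$. Its Nesterov–Todd scaling point is the unique $w\in\mathring{\mathcal K}$ with $P(w)s=x$ [5, 7]. For $\mu>0$, define

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \Psi(v)=\sum_{i=1}^r\psi(\lambda_i(v)),\qquad \sigma=\tfrac12\|\psi'(v)\|.$$

The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=-\psi'(v), \tag{2.2}$$

where $d_x=P(w)^{-1/2}\Delta x/\sqrt\mu$ and $d_s=P(w)^{1/2}\Delta s/\sqrt\mu$. Thus $d_x$ and $d_s$ are the orthogonal projections of $-\psi'(v)$ onto the kernel of $AP(w)^{1/2}$ and onto its orthogonal complement. In particular, the direction exists, is unique, and satisfies

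$$\max\{\|d_x\|,\|d_s\|\}\le 2\sigma=\|d_x-d_s\|. \tag{2.3}$$

The default step size of [2, 6, 13] is

$$\bar\alpha=\frac1\Lambda,\qquad\text{where}\quad \Lambda=\psi''(\rho)\quad\text{and}\quad \psi'(\rho)=-4\sigma,\ \ 0<\rho\le1. \tag{2.4}$$

The number $\rho$ is written $\rho(2\sigma)$ in [6].

**Algorithm 1.** The input consists of $p\ge1$, $\tau\ge1$, $0<\theta<1$, $0<\epsilon<r$, and a strictly feasible triple with $\Psi(v)\le\tau$ at $\mu=1$. This covers the start $x=s=e$ of [6], at which $\Psi(v)=0$.

```
μ := 1
while rμ ≥ ε do                               (outer iteration)
    μ := (1 − θ)μ and recompute v
    while Ψ(v) > τ do                         (inner iteration)
        solve (2.2) and take α := 1/Λ from (2.4)
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
        recompute w and v
```

## 3 The kernel function and its properties

From (1.1), we have $\psi(1)=\psi'(1)=0$ and

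$$\psi'(t)=t-h(t),\qquad \psi''(t)=1+\frac{2p}{t^2}\tanh\Big(\frac2t\Big)h(t). \tag{3.1}$$

The functions $t^{-2}$, $\tanh(2/t)$ and $h(t)$ are positive and decreasing, so $\psi''$ is decreasing and at least $1$. Also $\psi'(t)\to-\infty$ as $t\downarrow0$, so $\rho$ in (2.4) exists and is unique.

The first lemma is a well-known consequence of strong convexity (cf. [1, Lemma 2.1]).

**Lemma 3.1.** *For $v\in\mathring{\mathcal K}$, one has $\frac12\|v-e\|^2\le\Psi(v)\le2\sigma^2$.*

*Proof.* Since $\psi''\ge1$, Taylor's formula at $1$ gives $\psi(t)\ge\frac12(t-1)^2$. Taylor's formula at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

Sum both inequalities over the eigenvalues of $v$. □

**Lemma 3.2.** *Let $\sigma>0$, and let $\rho$ and $\Lambda$ be given by (2.4). Then:*

(i) *$4\sigma\le\rho\Lambda$;*

(ii) *if $t>0$ and $|\psi'(t)|\le2\sigma$, then $t\ge\rho+2\sigma/\Lambda$;*

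(iii) *if $2\sigma^2\ge1$, then $\Lambda\le32p\,(2\sigma^2)^\gamma$.*

*Proof.* Put $H=h(\rho)=4\sigma+\rho$.

(i) Since $\rho\le1\le p$, (3.1) gives $\rho\Lambda\ge2\tanh(2)H\ge H\ge4\sigma$.

(ii) We have $\psi'(t)-\psi'(\rho)\ge2\sigma$. Hence $t>\rho$, and $2\sigma\le\Lambda(t-\rho)$ because $\psi''$ is decreasing.

(iii) Put $q=2\sigma^2\ge1$. Then $H^2\le(\sqrt8+1)^2q\le15q$. The inequality $t\le\exp(t-1)$ at $t=1/\rho$ gives

$$\rho^{-2}\le\exp(2/\rho-2)\le2\exp(-2)\cosh(2/\rho)=(1+\exp(-4))H^{1/p}\le1.02\,H^{1/p}.$$

Since $1+1/p=2\gamma$ and $\gamma\le1$, it follows that

$$\Lambda\le1+2.04\,p\,H^{2\gamma}\le1+31p\,q^\gamma\le32p\,q^\gamma. \qquad\square$$

## 4 Analysis of the algorithm

### 4.1 Growth of the barrier function

An update of $\mu$ replaces $v$ by $v/\sqrt{1-\theta}$. As usual for kernels with a quadratic growth term, only that term can increase.

**Lemma 4.1.** *If $v\in\mathring{\mathcal K}$ and $\Psi(v)\le\tau$, then $\Psi\big(v/\sqrt{1-\theta}\big)\le\Psi_0$.*

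*Proof.* Since $\psi'(t)\le t$, we have $\psi(\beta t)\le\psi(t)+\frac12(\beta^2-1)t^2$ for $\beta\ge1$. Lemma 3.1 gives $\|v\|\le\sqrt r+\sqrt{2\tau}$. Therefore

$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\tau+\frac{\theta(\sqrt r+\sqrt{2\tau})^2}{2(1-\theta)}=\frac{\theta r+2\tau+2\theta\sqrt{2\tau r}}{2(1-\theta)}\le\Psi_0.\qquad\square$$

### 4.2 Decrease of the proximity during a damped step

We first transfer the scalar Taylor estimate to $\Psi$. The argument is the classical one for Klein's trace inequality (see [3]).

**Lemma 4.2.** *If all eigenvalues of $u$ and $v$ are at least $\rho>0$, then*

$$\Psi(u)\le\Psi(v)+\langle\psi'(v),u-v\rangle+\tfrac12\psi''(\rho)\|u-v\|^2.$$

*Proof.* Take spectral decompositions $u=\sum_iu_ic_i$ and $v=\sum_jv_jf_j$. Since $\psi''$ is decreasing,

$$\psi(u_i)\le\psi(v_j)+\psi'(v_j)(u_i-v_j)+\tfrac12\psi''(\rho)(u_i-v_j)^2.$$

Multiply by $\langle c_i,f_j\rangle\ge0$ and sum over $i$ and $j$. This gives the claim, because $\sum_{i,j}\varphi(u_i)\chi(v_j)\langle c_i,f_j\rangle=\langle\varphi(u),\chi(v)\rangle$ for all scalar functions $\varphi,\chi$. □

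Now fix $\mu$ and take a step $x_+=x+\alpha\Delta x$, $s_+=s+\alpha\Delta s$. In the old scaling, the new iterates are

$$\hat x=v+\alpha d_x=\frac{P(w)^{-1/2}x_+}{\sqrt\mu},\qquad \hat s=v+\alpha d_s=\frac{P(w)^{1/2}s_+}{\sqrt\mu}. \tag{4.1}$$

If $\hat x,\hat s\in\mathring{\mathcal K}$, the new triple is strictly feasible by (J2) and (2.2). In that case, let $w_+$ be its scaling point and $v_+$ its scaled iterate. The next lemma is an instance of the polar decomposition of cone automorphisms [4, Section III.5].

**Lemma 4.3.** *If $\hat x,\hat s\in\mathring{\mathcal K}$, then there are $z,u\in\mathring{\mathcal K}$ such that, with $T=P(z)$,*

$$\hat x=Tu,\qquad \hat s=T^{-1}u,\qquad \Psi(u)=\Psi(v_+). \tag{4.2}$$

*Proof.* Let $G=P(w)^{-1/2}P(w_+)^{1/2}$. By (4.1), $\hat x=Gv_+$ and $G^*\hat s=v_+$, where $*$ denotes the adjoint. Put $z=(Ge)^{1/2}$, $T=P(z)$ and $Q=T^{-1}G$, so that $Qe=e$.

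The operator $Q$ is a product of quadratic representations, so (J3) gives $P(Qa)=QP(a)Q^*$ for all $a$. Taking $a=e$ shows that $Q$ is orthogonal, and hence $Q^*e=e$. Applying the identity to $e$ then gives $(Qa)^2=Q(a^2)$. By polarization, $Q$ is an algebra automorphism, so it preserves Jordan frames and eigenvalues.

Set $u=Qv_+$. Then $\Psi(u)=\Psi(v_+)$, $\hat x=TQv_+=Tu$, and $u=QG^*\hat s=T\hat s$. □

The following theorem is the core of the proof.

**Theorem 4.4.** *Let $(x,y,s)$ be strictly feasible with $\sigma>0$, and let $0<\alpha\le\bar\alpha$. Then the new triple is strictly feasible and*

$$\Psi(v_+)\le\Psi(v)-\alpha\sigma^2.$$

*Proof.* Put $g=\psi'(v)$ and $\delta=\alpha\|g\|\le2\sigma/\Lambda$. Every eigenvalue $t$ of $v$ satisfies $|\psi'(t)|\le\|g\|=2\sigma$. Parts (i) and (ii) of Lemma 3.2 therefore give

$$\delta\le\rho,\qquad \lambda_{\min}(v)\ge\rho+\delta.$$

Let $B$ be the closed ball of radius $\delta$ about $v$. By (2.1), every element of $B$ has all its eigenvalues at least $\rho$. By (2.3), $\hat x,\hat s\in B$ and $\|\hat x-\hat s\|=\delta$. In particular, the new triple is strictly feasible.

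Take $z$, $u$ and $T$ from Lemma 4.3, and write $z=\sum_i\lambda_i(z)c_i$. From $\hat x=T^2\hat s$ and (J2),

$$\langle\hat x,c_i\rangle=\lambda_i(z)^4\,\langle\hat s,c_i\rangle.$$

Both inner products are at least $\rho$ by (2.1), and they differ by at most $\delta\le\rho$. So $\frac12\le\lambda_i(z)^4\le2$ for all $i$, and by (J2) the eigenvalues of $T$ lie in $[\frac12,2]$. Consequently, the self-adjoint operator

$$S=(I-T)(I+T)^{-1}$$

has operator norm at most $\frac13$.

Apply the identity $2I=T+T^{-1}+S(T-T^{-1})$ to $u$. By (4.2), this gives $2u=\hat x+\hat s+S(\hat x-\hat s)$. In view of (2.2) and (2.3), that is

$$u=v-\frac\alpha2\,(g-\xi),\qquad\text{where}\quad \xi=S(d_x-d_s),\quad \|\xi\|\le\tfrac13\|g\|. \tag{4.3}$$

Thus $\|u-v\|\le\frac23\delta$, so $u\in B$ and Lemma 4.2 applies. Using $\alpha\Lambda\le1$ and then $\|g+\xi\|^2\le\frac{16}9\|g\|^2\le2\|g\|^2$, we obtain

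$$\begin{aligned}\Psi(v_+)-\Psi(v)=\Psi(u)-\Psi(v)&\le-\frac\alpha2\langle g,g-\xi\rangle+\frac\alpha8\|g-\xi\|^2\\&=\frac\alpha8\big(\|g+\xi\|^2-4\|g\|^2\big)\\&\le-\frac\alpha4\|g\|^2=-\alpha\sigma^2.\qquad\square\end{aligned}$$

### 4.3 Iteration complexity

It remains to count the steps. We use the concavity argument that is customary since [8].

**Lemma 4.5.** *Each outer iteration of Algorithm 1 contains at most $\frac{128p^2}{p+1}\Psi_0^\gamma$ inner iterations.*

*Proof.* At the start of an inner iteration, $2\sigma^2\ge\Psi(v)>\tau\ge1$ by Lemma 3.1. Theorem 4.4 and Lemma 3.2(iii) give

$$\Psi(v)-\Psi(v_+)\ge\frac{\sigma^2}{\Lambda}\ge\frac{(2\sigma^2)^{1-\gamma}}{64p}\ge\frac{\Psi(v)^{1-\gamma}}{64p}.$$

Since $t\mapsto t^\gamma$ is concave on $[0,\infty)$,

$$\Psi(v)^\gamma-\Psi(v_+)^\gamma\ge\gamma\,\Psi(v)^{\gamma-1}\big(\Psi(v)-\Psi(v_+)\big)\ge\frac\gamma{64p}.$$

The quantity $\Psi^\gamma$ is nonnegative, and by Lemma 4.1 it is at most $\Psi_0^\gamma$ just after the update of $\mu$. So there are at most $64p\,\Psi_0^\gamma/\gamma=\frac{128p^2}{p+1}\Psi_0^\gamma$ inner iterations. □

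**Theorem 4.6.** *Let $p\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<r$. Start Algorithm 1 from a strictly feasible triple with $\Psi(v)\le\tau$ at $\mu=1$. Then all iterates are strictly feasible, and the algorithm stops with $r\mu<\epsilon$ and $\Psi(v)\le\tau$ after at most*

$$\frac{128p^2}{p+1}\;\Psi_0^{\frac{p+1}{2p}}\left\lceil\frac1\theta\log\frac r\epsilon\right\rceil \tag{4.4}$$

*inner iterations in total. If $\log(r/\epsilon)\ge\theta/2$, and in particular if $\epsilon\le r/2$, then (4.4) is smaller than (1.2).*

*Proof.* Strict feasibility follows from Theorem 4.4. Put $\ell=\frac1\theta\log\frac r\epsilon$. Since $1-\theta<\exp(-\theta)$, we have $r(1-\theta)^{\lceil\ell\rceil}<\epsilon$. So there are at most $\lceil\ell\rceil$ outer iterations, and Lemma 4.5 gives (4.4).

If $\ell\ge\frac12$, then $\lceil\ell\rceil\le2\ell$. The last assertion follows because $2\cdot128<383<72\sqrt2\cosh2$. □

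For large-update methods, with $\tau=\mathcal O(r)$ and $\theta\in(0,1)$ fixed, we have $\Psi_0=\mathcal O(r)$. For $\epsilon\le r/2$, the bound is then $\mathcal O\big(p\,r^{\frac{p+1}{2p}}\log\frac r\epsilon\big)$. For $r\ge3$, the choice $p=\log r$ gives $\mathcal O\big(\sqrt r\,\log r\,\log\frac r\epsilon\big)$. These are the two orders stated in [6].

**Remark 4.7.** The rounding cannot be omitted for all $\epsilon<r$. Start from $x=s=e$, and take $\theta$ so close to $1$ that $r\psi\big((1-\theta)^{-1/2}\big)>\tau$. Then at least one inner iteration is performed for every $\epsilon<r$, whereas (1.2) tends to $0$ as $\epsilon\uparrow r$. When the last factor of (1.2) is rounded up, (4.4) implies it for all $0<\epsilon<r$.

## 5 Conclusions and remarks

We have recovered the complexity theorem of [6], with a smaller constant, on every symmetric cone and for every real $p\ge1$. The algorithm is unchanged, so we report no numerical tests.

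At $\alpha=\bar\alpha$, Theorem 4.4 gives exactly the decrease $\sigma^2/\psi''(\rho)$ that [6, Theorem 4.5] quotes from [13]. The simplification lies in how this decrease is proved. Identity (4.3) locates the new scaled iterate up to an automorphism, so a single Taylor estimate compares the two barrier values. All that remains of exponential convexity is the scalar inequality of Lemma 3.2(i), at the one point $\rho$. The only functions differentiated in the proof are functions of one real variable.
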